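# On the Failure of Greedy Estimate Sequences in Accelerated Methods of Gandkhorn Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gandkhorn algorithm for entropic regularized optimal transport (OT) updates its main iterate along a greedy coordinate and its estimate sequence along a uniformly random one. We ask whether the second choice can also exploit the gradient. For smooth convex objectives in even dimension, with main steps of gradient size, the answer is negative for every symmetric rule that depends only on the current gradient. If such a rule ever favors one nonzero partial derivative over another, then for every step size there is an instance whose objective grows like $k^2$ with high probability. In particular, the accelerated greedy coordinate descent method of Lu, Freund and Mirrokni can diverge in two variables. The fully greedy scheme can also diverge with exact coordinate minimization, for every sufficiently small step size. These objectives are not OT duals. On the smooth dual of a $2\times2$ OT problem, with main steps of gradient size, we prove that the greedy rule has a worst-case rate no better than $k^{-3/2}$. Finally, a deterministic rule with one extra vector of memory recovers the rate $k^{-2}$.

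## 1 Introduction

Optimal transport is now a standard way of comparing probability distributions in machine learning, largely because entropic regularization turns it into a matrix scaling problem [6]. The Sinkhorn algorithm solves that problem by exact block minimization of the dual objective. The Greenkhorn algorithm [2] minimizes over one greedily chosen coordinate at a time. For distributions with $n$ atoms, both reach accuracy $\varepsilon$ in $\widetilde{\mathcal O}(n^2/\varepsilon^2)$ operations [7, 13].

Lin, Ho and Jordan [12] added Nesterov's estimate sequence to these methods, obtaining the Randkhorn and Gandkhorn algorithms. Their step size relies on a global smoothness bound that the sum-of-exponentials dual does not satisfy, as noted in [9]. The argument is valid for smooth objectives, however, and the later version [13] uses the smooth log-sum-exp dual. Accelerated methods for entropic problems remain under active study [5, 17].

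Gandkhorn has an asymmetry that invites improvement. It inspects all marginal violations to choose the main update, and then ignores them when it draws a coordinate for the estimate sequence. One could reuse the greedy coordinate, or at least favor large violations, as in the greedy stochastic Sinkhorn method [1].

The same asymmetry appears in the coordinate descent literature. Building on [16], Lu, Freund and Mirrokni [15] and Locatello et al. [14] proved an $\mathcal O(1/k^2)$ rate for a greedy main step coupled with a random estimate sequence. The fully greedy method, known as AGCD, performs very well in the experiments of [15], but its guarantee there needs an additional condition on the iterates. To our knowledge, it has remained open whether AGCD converges without that condition. The accelerated greedy method of [18] uses a different update, which can change several coordinates.

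The closest negative results concern other mechanisms. The heavy-ball method can cycle with exact gradients [11], and our use of a rotationally symmetric planar function follows the spirit of [8]. The robustness of momentum to adversarial relative errors is studied in [11]. Biased compression can make unaccelerated methods fail in nonsmooth, stochastic or distributed problems [4, 10]. In our setting there is one smooth convex function, its gradients are exact, and the selection rule is fixed in advance.

Our contributions are the following.

1. We prove that, under a symmetry assumption, any directional bias in the estimate sequence can cause divergence, however small the bias and the step size. The result assumes main steps of gradient size. It shows that AGCD can diverge. In even dimension, uniform sampling is the only continuous symmetric rule that is safe for all smooth convex functions.

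2. We prove that the fully greedy scheme can diverge even when the main step is an exact coordinate minimization, as in Gandkhorn. This holds in every dimension $d\ge4$ and for every step size below an absolute constant.

3. We give $2\times2$ OT instances, with solutions at distance $\mathcal O(R)$ from the start, on which the greedy rule with main steps of gradient size has dual gap $\Omega(R^2/k^{3/2})$ at $k\asymp R^{2/3}$.

4. We give a deterministic rule with memory that attains the rate of uniform sampling on every smooth convex function. Randomness itself is therefore not needed.

The divergence proofs use a change of variables of the classical Emden–Fowler type, which removes the friction from the dynamics of Nesterov's method [19]. What remains is a particle under a nonconservative force. We control it with an indefinite conserved energy, a structure known from the Hamiltonian curl forces of Berry and Shukla [3].

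**Organization.** Section 2 describes the scheme and the test function. Section 3 treats biased estimate sequences, and Section 4 treats exact minimization. Section 5 contains the OT instance and the deterministic rule. We conclude in Section 6. Two proofs are given in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $J(w_1,w_2)=(-w_2,w_1)$ for the quarter turn of the plane. The open positive quadrant is $Q_0$, and $Q_j=J^jQ_0$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## 2 Problem Setup

In this section, we state the scheme of [12] for a general objective and record the identities used later.

### 2.1 The accelerated scheme

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable. Fix $h>0$ and $\theta_0\in(0,1]$, and define $\theta_k\in(0,1)$ by $(1-\theta_k)/\theta_k^2=1/\theta_{k-1}^2$.

> **Algorithm 1.** Set $z_0=x_0$. For $k=0,1,\dots$:
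>
> **Step 1:** Set $y_k=(1-\theta_k)x_k+\theta_kz_k$ and $g_k=\nabla f(y_k)$.
>
> **Step 2:** Obtain $x_{k+1}$ from $y_k$ by a *main step*.
>
> **Step 3:** Choose a direction $G_k$ and set $z_{k+1}=z_k-(h/\theta_k)G_k$.

Main steps are *of gradient size* if $\|x_{k+1}-y_k\|\le\Lambda\|g_k\|$ for a constant $\Lambda$. This includes coordinate, block and full gradient steps, with any choice of coordinate or block.

A *sampling rule* assigns a probability vector $p(g)$ to each $g\in\mathbb R^d$. It draws $j\sim p(g_k)$ and sets $G_k=(g_k)_je_j$. It is *symmetric* if sign changes in $g$ leave $p(g)$ unchanged and permutations of $g$ permute $p(g)$ accordingly. The *greedy rule* picks an entry of largest absolute value.

Gandkhorn uses $d=2n$, exact greedy main steps and uniform sampling. When the coordinate smoothness constants all equal $L$, AGCD uses the greedy rule with $\theta_0=1$, $h=1/(dL)$ and $x_{k+1}=y_k-G_k/L$.

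More generally, we call the directions *memoryless with mean $T$* if
$$\mathbb E[G_k\mid\text{history up to }y_k]=T(g_k),\qquad \|G_k\|\le\Gamma(\|g_k\|),$$
for some finite nondecreasing function $\Gamma$. A sampling rule has $T(g)_j=p_j(g)g_j$.

### 2.2 Some key properties

Put $a_k=1/\theta_k$ and $t_k=a_k^2$. The recursion for $\theta_k$ gives
$$t_{k+1}-t_k=a_{k+1},\qquad \tfrac12\le a_{k+1}-a_k\le1,\qquad a_k\ge\tfrac{k+2}2,\qquad \sum_{i<k}t_i\le t_k^{3/2}. \tag{1}$$
For an affine map $\Pi$, define $w_k=t_k\Pi y_k$ and $q_k=\Pi z_k$. Since $t_{k+1}y_{k+1}=t_kx_{k+1}+a_{k+1}z_{k+1}$, we have
$$w_{k+1}=w_k+a_{k+1}q_{k+1}+t_k(\Pi x_{k+1}-\Pi y_k). \tag{2}$$
We think of $w_k$ as a position and $q_k$ as a velocity at time $t_k$.

We now define the test function. Let $g\ne0$, and let $S$ be an orthogonal map with $S^2g=-g$. Then $g\perp Sg$. Set
$$b_1=\tfrac12(g-Sg),\qquad b_2=\tfrac12(g+Sg),\qquad Bx=(\langle b_1,x\rangle,\langle b_2,x\rangle).$$
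The vectors $b_1,b_2$ are orthogonal and have norm $\|g\|/\sqrt2$. They satisfy $Sb_1=b_2$ and $Sb_2=-b_1$, so $BS=JB$.

Given $L>0$, let $\omega=\|g\|^2/(2L)$. Let $H(s)=s^2/(2\omega)$ for $|s|\le\omega$, and $H(s)=|s|-\omega/2$ otherwise. Define
$$F(x)=H(\langle b_1,x\rangle)+H(\langle b_2,x\rangle). \tag{3}$$
This function is convex and $L$-smooth, with minimum value zero. It has the following properties:

- $\|\nabla F(x)\|\le\|g\|$ and $\|Bx\|_1-\omega\le F(x)\le\|Bx\|_1$.
- If $\|Bx\|_\infty\ge\omega$, then $\|\nabla F(x)\|\ge\|g\|/\sqrt2$.
- If $Bx\in Q_j$ is at distance at least $\omega$ from both axes, then $\nabla F(x)=S^jg$.

## 3 Biased Estimate Sequences

In this section, we show that a biased direction makes the iterates spiral outward on the function (3). We first study an ideal planar motion and then transfer its behavior to Algorithm 1.

### 3.1 Technical lemmas

Fix $\kappa>0$. Consider a particle whose acceleration in $Q_j$ is
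$$\Phi_j=-J^j(1+\kappa,\,1-\kappa).$$
Suppose that it starts at $(X,0)$ with velocity $(\alpha,\beta)$, where $X,\beta\ge0$. Under the acceleration $\Phi_0$ it follows the parabola
$$\bar w_1(s)=X+\alpha s-\tfrac{1+\kappa}2s^2,\qquad \bar w_2(s)=\beta s-\tfrac{1-\kappa}2s^2. \tag{4}$$
Define
$$\beta'=\sqrt{\alpha^2+2(1+\kappa)X},\qquad \tau=\frac{\alpha+\beta'}{1+\kappa},\qquad m=\beta-\tfrac{1-\kappa}2\tau .$$
Then $\tau\ge0$ is the larger root of $\bar w_1$, and $\bar w_2(\tau)=\tau m$. Moreover, $\tau>0$ unless $X=0$ and $\alpha\le0$. Rotating the state at time $\tau$ by $J^{-1}$ gives the continuous return map
$$P(X,\alpha,\beta)=(\tau m,\ \beta-(1-\kappa)\tau,\ \beta').$$

For a position $w$ and a velocity $q$, let
$$E=\tfrac12\|q\|^2+\|w\|_1,\qquad I=\tfrac12(q_1^2-q_2^2)-\kappa q_1q_2+(1+\kappa^2)(|w_1|-|w_2|).$$
We evaluate these at a triple by taking $w=(X,0)$ and $q=(\alpha,\beta)$. A quarter turn preserves $E$ and changes the sign of $I$. While (4) stays in the closed positive quadrant, differentiation gives $\dot I=0$ and $\dot E=\kappa(q_2-q_1)$. Hence, whenever $m\ge0$,
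$$I\circ P=-I,\qquad E\circ P=E+\kappa(X+\tau m). \tag{5}$$
The scaling $(X,\alpha,\beta)\mapsto(\lambda^2X,\lambda\alpha,\lambda\beta)$ multiplies $E$ and $I$ by $\lambda^2$, and $\tau$ by $\lambda$.

Put $\varrho=\sqrt{1+\kappa^2}$, and let $q^*$ be the positive multiple of $(\kappa+\varrho,1)$ with norm $\sqrt2$. The triple $(0,q^*)$ has $E=1$, $I=0$ and $\tau>0$.

**Lemma 3.1.** *There are $\delta,\gamma\in(0,1)$ and $\rho>1$, depending only on $\kappa$, such that the compact set*
$$\mathcal S=\{X\ge0,\ \beta\ge0,\ E=1,\ |I|\le\gamma,\ \tau\ge\delta\}$$
*contains $(0,q^*)$ and is mapped by $P$ into the open set*
$$\mathcal U=\{X>0,\ \beta>0,\ E>\rho^2,\ |I|<\gamma E,\ \tau>\delta\sqrt E\}.$$
*On $\mathcal S$ we also have $\beta\ge2\delta$, $m\ge2\delta$ and $\tau<3$.*

*Proof.* Consider the compact set $\Sigma=\{X\ge0,\ \beta\ge0,\ E=1,\ I=0\}$. We show that $\beta$, $m$ and $\tau\circ P$ are positive on it.

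If $\beta=0$, then $I=0$ forces $\alpha=X=0$, contradicting $E=1$.

For $\kappa\ge1$ we have $m\ge\beta>0$. Let $\kappa<1$ and suppose that $m\le0$. Then $s^*=2\beta/(1-\kappa)\le\tau$, and the parabola stays in the closed positive quadrant on $[0,s^*]$. At both endpoints we have $\bar w_2=0$ and $|q_2|=\beta$. Since
$$2I=(q_1-\kappa q_2)^2-\varrho^2q_2^2+2\varrho^2(\bar w_1-\bar w_2),$$
it follows that $|q_1-\kappa q_2|\le\varrho\beta$ at both endpoints. But $q_1-\kappa q_2$ has constant derivative $-\varrho^2$. Thus $s^*\le2\beta/\varrho<2\beta$, a contradiction.

If $\tau>0$, the image under $P$ has first entry $\tau m>0$. If $\tau=0$, it has second entry $\beta>0$. In both cases $\tau\circ P>0$.

By compactness, there are $\delta,\gamma\in(0,1)$ such that $\beta$, $m$ and $(\tau/\sqrt E)\circ P$ are at least $2\delta$ on $\{X\ge0,\ \beta\ge0,\ E=1,\ |I|\le\gamma\}$. Decrease $\delta$ so that $(0,q^*)\in\mathcal S$. On $\mathcal S$, identity (5) gives $E\circ P\ge1+2\kappa\delta^2$ and $|I\circ P|\le\gamma$. Also $\tau>0$ implies $\beta'>0$. Hence $P(\mathcal S)\subset\mathcal U$ with $\rho^2=1+\kappa\delta^2$. Finally, $\tau\le|\alpha|+\sqrt{\alpha^2+2X}\le2\sqrt2$. □

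Every point of $\mathcal U$ rescales to a point of $\mathcal S$. The particle therefore keeps turning in the same direction, and each quarter turn multiplies its energy by at least $\rho^2$. The next lemma shows that this behavior survives discretization and small errors.

**Lemma 3.2.** *For all $\kappa,M>0$ there are $\epsilon,c>0$ with the following property. Fix any $C>0$ and $\theta_0$, and let $V$ be sufficiently large. Suppose that $w_k,q_k\in\mathbb R^2$ satisfy $q_0=Vq^*$, $w_0=t_0q_0$ and:*

- **(A1)** $\|w_{k+1}-w_k-a_{k+1}q_{k+1}\|\le Ct_k$ *for all $k$;*
- **(A2)** $\|q_{k+1}-q_k\|\le Ma_{k+1}$ *for all $k$;*
- **(A3)** *if $w_k,\dots,w_{l-1}$ lie in one quadrant $Q_j$, with each $w_i$ farther than $Ct_i$ from both axes, then*
$$\|q_l-q_k-(t_l-t_k)\Phi_j\|\le\epsilon(V+t_l).$$

*Then $\|w_k\|\ge c\,t_k(V+t_k)$ for every $k\ge0$.*

The proof is in Section A.1. It will be important that $\epsilon$ does not depend on $C$.

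### 3.2 Main results

**Theorem 3.3.** *Let Algorithm 1 use main steps of gradient size and memoryless directions with mean $T$. Suppose that some vector $g$ and orthogonal map $S$ satisfy*
$$S^2g=-g,\qquad T(S^jg)=S^jT(g)\ \ (j\in\mathbb Z),\qquad \langle T(g),g\rangle>0,\qquad \langle T(g),Sg\rangle\ne0. \tag{6}$$
*For any $L>0$, let $f$ be the convex $L$-smooth function (3). For every $h>0$ and $\theta_0\in(0,1]$ there are $\bar x\in\mathbb R^d$ and $c>0$ such that, from $x_0=V\bar x$, the event*
$$f(x_k)-\min f\ge c\,(f(x_0)+k^2)\quad\text{and}\quad\|\nabla f(x_k)\|\ge\|g\|/\sqrt2\qquad\text{for all }k\ge0$$
*has probability tending to one as $V\to\infty$.*

*Proof.* Let $\mu=\langle T(g),g\rangle$. Replacing $S$ by $S^{-1}$ leaves (3) unchanged and reverses $Sg$. We may therefore assume that $\langle T(g),Sg\rangle=-\kappa\mu$ with $\kappa>0$. Then $BT(g)=\frac\mu2(1+\kappa,1-\kappa)$. With $\Pi=2B/(h\mu)$, the relation $BS=JB$ gives
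$$-h\Pi\,T(S^jg)=\Phi_j. \tag{7}$$
Choose $\bar x$ with $\Pi\bar x=q^*$, and define $w_k,q_k$ as in Section 2.2.

The gradients of $f$ are bounded. Hence $\|h\Pi G_k\|\le M$ for a constant $M$, which gives (A2). For the same reason, (2) gives (A1) for some $C$. We take $C\ge2\omega/(h\mu)$, so that $g_i=S^jg$ at every index covered by (A3).

Let $\nu_i=-h\Pi(G_i-T(g_i))$ and $N_l=\sum_{i<l}a_i\nu_i$. The $\nu_i$ are martingale differences of norm at most $2M$. By (1), $\sum_{i=k}^{l-1}a_i=t_l-t_k-(a_l-a_k)$. Together with (7), this bounds the left side of (A3) by
$$\|N_l\|+\|N_k\|+\|\Phi_0\|\sqrt{t_l}. \tag{8}$$
The martingale $\widetilde N_l=\sum_{i<l}a_i\nu_i/(V+t_i)$ satisfies
$$\sup_l\mathbb E\|\widetilde N_l\|^2\le4M^2\sum_{i\ge0}\frac{t_i}{(V+t_i)^2}.$$
Since $\sum_i1/t_i<\infty$, the right side tends to zero as $V\to\infty$. By Doob's inequality, $\sup_l\|\widetilde N_l\|\to0$ in probability. Summation by parts gives $\|N_l\|\le2(V+t_l)\sup_i\|\widetilde N_i\|$. Also $\sqrt{t_l}\le(V+t_l)/(2\sqrt V)$. Thus, with probability tending to one, (8) is at most $\epsilon(V+t_l)$ for all $k\le l$.

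On this event Lemma 3.2 gives $\|\Pi y_k\|\ge c(V+t_k)$ for all $k$. The distances $\|x_{k+1}-y_k\|$ are bounded independently of $V$, and $f(x_0)=\mathcal O(V)$. The theorem follows from (1) and the properties of (3), after decreasing $c$. □

**Corollary 3.4.** *With main steps of gradient size, the conclusion of Theorem 3.3 holds for:*

1. *the greedy rule, with any tie-breaking, in every dimension $d\ge2$;*
2. *every symmetric sampling rule in even dimension such that $p_i(g)\ne p_j(g)$ and $g_ig_j\ne0$ for some vector $g$ and coordinates $i,j$.*

*Proof.* For the first part, take $g=2e_1+e_2$. Let $S$ act as $J$ on the first two coordinates and as the identity on the others. There are no ties at the four vectors $S^jg$, and (6) holds with $\langle T(g),g\rangle=4$ and $\langle T(g),Sg\rangle=-2$. The directions at these vectors are deterministic, so (A3) holds without the martingale terms. Ties elsewhere enter only through the bound (A2).

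For the second part, $\langle T(g),g\rangle=\sum_lp_l(g)g_l^2>0$. Split the coordinates into pairs, one of which is $\{i,j\}$, and let $S$ act as $J$ or $-J$ on each pair. Then $S^2=-\mathrm{Id}$, and symmetry gives $T\circ S=S\circ T$. A pair $\{i',j'\}$ contributes $\pm(p_{i'}(g)-p_{j'}(g))g_{i'}g_{j'}$ to $\langle T(g),Sg\rangle$. Choose the signs so that all contributions are nonnegative. The contribution of $\{i,j\}$ is then positive. □

For example, AGCD diverges from suitable starting points on
$$f(s_1,s_2)=H\!\left(\frac{3s_1-s_2}{2}\right)+H\!\left(\frac{s_1+3s_2}{2}\right),\qquad \omega=\frac5{2L}.$$
Both coordinate smoothness constants of this function are exactly $L$.

The second part covers $p_j\propto|g_j|^s$ for every $s>0$, as well as uniform sampling mixed with an arbitrarily small probability of a greedy choice. Vectors without zero entries are dense. So, in even dimension, a symmetric rule that is continuous away from the origin either is uniform at every nonzero gradient or diverges on some smooth convex function.

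## 4 Exact Coordinate Minimization

We next let the main step minimize exactly along the selected coordinate, as Gandkhorn does. In the *fully greedy scheme*, Step 3 uses that same coordinate. We allow two ways of selecting it:

- take a partial derivative of largest absolute value; or
- as in [12], split the coordinates into two groups, take the largest partial derivative in each, and keep the one whose exact minimization gives the greater decrease.

Exact steps on (3) can be long, so we add curvature that keeps them short. Let $0<h\le1/100$. Let $F$ be the planar function (3) with $g=(1,\frac14)$, $S=J$ and smoothness constant $h$. Define
$$f(u,v)=\tfrac12\|u+v\|^2+F(u-v),\qquad u,v\in\mathbb R^2. \tag{9}$$
For $d>4$, add half the square of each further coordinate. Those coordinates start at zero and never move. The function is convex and $3$-smooth, and its only minimizer is the origin.

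### 4.1 A technical lemma

Write $s=u+v$, and write $F_i$ for $\partial_iF(u-v)$, so that $|F_i|\le1$. The partial derivatives of $f$ in $u_i$ and $v_i$ are $s_i+F_i$ and $s_i-F_i$. The larger of their absolute values is $|s_i|+|F_i|$, which we call the *score* of pair $i$.

The curvature along each coordinate lies in $[1,1+h]$. If the selected partial derivative is $D$, the exact step is therefore $-D/(1+\chi)$ for some $\chi\in[0,h]$. The decrease lies between $D^2/(2+2h)$ and $D^2/2$. Under either selection rule, every score is thus at most $\sqrt{1+h}\,|D|$. After the step, the selected pair satisfies $|s_i|=|F_i|\le1$.

Let $s^x_k,s^y_k,s^z_k$ be the values of $s$ at $x_k,y_k,z_k$, and let $D_k$ be the selected derivative.

**Lemma 4.1.** *If $s_0^x=0$, then for all $k\ge0$,*
$$\|s^x_k\|_\infty\le3,\qquad |D_k|\le5,\qquad \|s_k^y-s_k^x\|_\infty\le14h+3\theta_k.$$

*Proof.* Assume that the first bound holds up to index $k$ and the second up to index $k-1$. For $j<k$, the formula for the exact step gives
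$$s^z_{j+1}=s^z_j-ha_j(s_j^y-s^x_{j+1})+ha_j\nu_j,\qquad\|\nu_j\|_\infty\le5h.$$
Put $r_0=0$ and $r_j=s_j^z-ha_{j-1}s^x_j$ for $j\ge1$. Using $a_js_j^y=(a_j-1)s_j^x+s_j^z$, we obtain
$$r_{j+1}=(1-h)r_j+h\big[(1-h)a_{j-1}-a_j+1\big]s_j^x+ha_j\nu_j,$$
where the middle term is absent for $j=0$. By (1), the bracket has absolute value at most $ha_j+\frac12$. Therefore
$$\|r_k\|_\infty\le\sum_{j<k}(1-h)^{k-1-j}\,h\left(8ha_j+\tfrac32\right)\le8ha_k+\tfrac32hk\le11ha_k.$$
It follows that $\theta_k\|s_k^z\|_\infty\le14h$, which proves the third bound. It also gives $|s^y_{k,i}|\le|s^x_{k,i}|+14h$, and hence $|D_k|\le5$.

It remains to bound $s^x_{k+1}$ in the pair that is not selected, where it equals $s^y_k$. Some pair has $|s^x_{k,i}|\le1$, either because it was just updated or because $k=0$. Its score at $y_k$ is at most $2+14h$. Whether or not this pair is selected, the unselected pair has score at most $\sqrt{1+h}\,(2+14h)\le3$. This completes the induction. □

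### 4.2 Main result

**Theorem 4.2.** *There is an absolute constant $h_0>0$ such that the following holds for all $d\ge4$, $h\in(0,h_0]$ and $\theta_0\in(0,1]$. On the function (9), from a suitable starting point, the fully greedy scheme with exact coordinate minimization satisfies*
$$f(x_k)-\min f\ge c\,(f(x_0)+k^2),\qquad\|\nabla f(x_k)\|\ge1\qquad\text{for all }k\ge0,$$
*for some $c>0$.*

*Proof.* Let $\kappa=\frac14$ and $\Pi(u,v)=B(u-v)/h$. Start with $u+v=0$ and $\Pi x_0=Vq^*$. Since $\|B\|<1$, Lemma 4.1 gives (A2) with $M=5$ and (A1) with $C=(\omega+5)/h$. The number $\epsilon$ in Lemma 3.2 is now an absolute constant.

Consider indices $k\le i<l$ covered by (A3), and suppose first that $k\ge2/h$. Throughout every candidate main step from these $y_i$, the gradient of $F$ equals $J^j(1,\frac14)$. Both selection rules therefore pick a largest partial derivative. Call a pair *major* if its partial derivative of $F$ has absolute value $1$, and *minor* otherwise. By Lemma 4.1, each extrapolation changes each entry of $s$ by at most $\Delta=17h<\frac14$.

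The major score is always at least $1$. Right after a minor selection, the minor score is at most $\frac12+\Delta<1$. So the minor pair is never selected twice in a row. After the first major selection, the major score consequently stays within $2\Delta$ of $2$.

From then on, a minor selection requires the minor entry of $s$ to have absolute value at least $\frac74-2\Delta\ge\frac54$. Each such selection resets that absolute value to $\frac14$. Minor selections are thus at least $1/\Delta$ iterations apart. As $a_i$ is increasing,
$$\sum_{i\text{ minor}}a_i\le\Delta\sum_{i=k}^{l-1}a_i+a_l.$$

Selecting either coordinate of pair $r$ changes the value of $u-v$ at $z_i$ by $-ha_i\operatorname{sgn}(F_r)e_r$ times the score. Since $-B(2,0)=\Phi_0$ and $BJ=JB$, each major selection after the first gives
$$q_{i+1}-q_i=a_i\big(\Phi_j+\mathcal O(h)\big).$$
Summing, we find
$$\|q_l-q_k-(t_l-t_k)\Phi_j\|=\mathcal O\big(ht_l+\sqrt{t_l}\big),$$
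with an absolute implied constant. For general $k$, the indices below $2/h$ add a term that depends only on $h$ and $\theta_0$. Hence (A3) holds once $h_0$ is small and $V$ is large.

Lemma 3.2 now gives $\|\Pi y_k\|\ge c(V+t_k)$. We conclude as in Theorem 3.3, using $f\ge F(u-v)$ and $\|\nabla f\|^2\ge2\|\nabla F(u-v)\|^2$. □

The step size $h\asymp1/d$ used with uniform sampling lies in the range of Theorem 4.2 for all large $d$.

## 5 A Transport Instance and a Deterministic Rule

In this section, we show that the greedy rule loses the accelerated rate on an OT dual. We then show how memory restores that rate.

### 5.1 A lower bound for regularized OT

For a cost matrix $(C_{ij})$, a regularization parameter $\eta$ and marginals $r,l$, the smooth dual objective [9, 13] is
$$\varphi(u,v)=\log\sum_{i,j}e^{u_i+v_j-C_{ij}/\eta}-\langle u,r\rangle-\langle v,l\rangle.$$
Its coordinate smoothness constants are at most $\frac14$. We take
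$$r=(\tfrac12,\tfrac12),\qquad l=(\tfrac34,\tfrac14),\qquad C_{ij}=i+j-2,\qquad \eta=1/R. \tag{10}$$
This instance has a minimizer of norm $\mathcal O(R)$.

**Theorem 5.1.** *Fix $h\in(0,1]$, $\theta_0$ and $\Lambda$. Run Algorithm 1 on (10) from the origin, with the greedy rule and main steps of gradient size. There is $c>0$ such that, for all sufficiently large $R$,*
$$\varphi(x_k)-\min\varphi\ge R/10\qquad\text{for all }k\le cR^{2/3}.$$

The proof is in Section A.2. The row potentials oscillate and attract almost every update of the estimate sequence, so the column potentials barely move. At $k=\lfloor cR^{2/3}\rfloor$ the gap is $\Omega(R^2/k^{3/2})$. With greedy gradient main steps and $h=\frac12$, uniform sampling has expected gap $\mathcal O(R^2/k^2)$ by the next theorem.

### 5.2 Acceleration with one extra vector

Maintain $\bar z_0=x_0$ and $\bar z_{k+1}=\bar z_k-(ha_k/d)g_k$. The *balancing rule* takes $G_k=(g_k)_je_j$ for a coordinate $j$ that minimizes
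$$\|z_{k+1}-x_0\|^2+\|z_{k+1}-\bar z_{k+1}\|^2.$$
Given the gradient, this choice costs $\mathcal O(d)$ operations. It applies the method of conditional expectations and is related in spirit to error feedback [10].

**Theorem 5.2.** *Let $f$ be convex with a minimizer $x^*$ and coordinate smoothness constants at most $L$. Let the main step be a gradient step with step size $1/L$, or an exact minimization, along a coordinate with largest absolute partial derivative. If $h\le1/(2dL)$, the balancing rule gives*
$$f(x_{k+1})-f(x^*)\le\frac{4}{(k+2)^2}\left[(t_0-a_0)\big(f(x_0)-f(x^*)\big)+\frac dh\|x_0-x^*\|^2\right].$$
*Uniform sampling gives the same bound in expectation.*

The statement for uniform sampling is, up to constants, the result of [14, 15].

*Proof.* Translate so that $x_0=0$. Put $\delta_k=f(x_k)-f(x^*)$ and $t_{-1}=t_0-a_0$. The main step decreases $f$ by at least $\|g_k\|^2/(2dL)$. Convexity and $t_ky_k=t_{k-1}x_k+a_kz_k$ then give
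$$t_k\delta_{k+1}-t_{k-1}\delta_k\le a_k\langle g_k,z_k-x^*\rangle-\frac{a_k^2}{2dL}\|g_k\|^2.$$
Let $\Psi_k=\|z_k\|^2+\|z_k-\bar z_k\|^2-2\langle\bar z_k,x^*\rangle$. For uniform $j$, the increment of $z_k-\bar z_k$ has mean zero and second moment at most $h^2a_k^2\|g_k\|^2/d$. Therefore
$$\frac d{2h}\big(\mathbb E_j\Psi_{k+1}-\Psi_k\big)\le-a_k\langle g_k,z_k-x^*\rangle+ha_k^2\|g_k\|^2.$$
The term of $\Psi_{k+1}$ containing $x^*$ does not depend on $j$. The balancing rule thus minimizes $\Psi_{k+1}$ and satisfies this inequality without the expectation.

Adding the two inequalities and summing gives $t_k\delta_{k+1}+\frac d{2h}\Psi_{k+1}\le t_{-1}\delta_0$. Finally,
$$\Psi_{k+1}\ge\tfrac12\|\bar z_{k+1}\|^2-2\|\bar z_{k+1}\|\|x^*\|\ge-2\|x^*\|^2,$$
and $t_k\ge(k+2)^2/4$. □

## 6 Conclusion

We have shown that the uniform draw in the Gandkhorn scheme cannot be made greedy without losing its guarantee for smooth convex functions. In even dimension and with main steps of gradient size, every symmetric memoryless preference among nonzero partial derivatives can cause divergence. Exact coordinate minimization does not rescue the fully greedy scheme. A rule that tracks its accumulated error, on the other hand, keeps the accelerated rate without randomness.

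Several cases remain open. Our divergent objectives are not OT duals, and our OT lower bound does not cover exact Greenkhorn steps. We therefore do not know whether fully greedy Gandkhorn can fail to converge on a transport problem. Our results also leave out exact minimization over two blocks, as in Randkhorn, and variants with restarts or monotonicity tests.

## A Technical Proofs

### A.1 Proof of Lemma 3.2

Take $\delta,\rho,\mathcal S,\mathcal U$ from Lemma 3.1. Fix $K\ge2$ with $K+4\le\rho K$, and a compact neighborhood $\mathcal N\subset\mathcal U$ of $P(\mathcal S)$. Let $\sigma>0$ be small in terms of $\kappa$ and $M$, and put $\epsilon=\sigma^2$. Constants in $\mathcal O(\cdot)$ depend only on $\kappa$ and $M$. Terms written $o(1)$ tend to zero uniformly as $V\to\infty$, with $\sigma$, $C$ and $\theta_0$ fixed.

Call $k$ a *crossing at scale $\lambda$* if $\lambda\ge V$, $V+t_k\le K\lambda$, and, after rotation by a power of $J$, the state $(w_k/\lambda^2,q_k/\lambda)$ is within $\epsilon$ of $((X,0),(\alpha,\beta))$ for some $(X,\alpha,\beta)\in\mathcal S$. For large $V$, index $0$ is a crossing at scale $V$. We show that every crossing is followed by another. The hypotheses are invariant under $J$, so we omit the rotation.

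**Rescaling.** For $i\ge k$, let
$$s_i=(t_i-t_k)/\lambda,\qquad W_i=w_i/\lambda^2,\qquad U_i=q_i/\lambda.$$
While $s_i\le4$ we have $t_i\le(K+4)\lambda$. By (1), the mesh $s_{i+1}-s_i$, the width $Ct_i/\lambda^2$ and the accumulated rescaled error in (A1) are all $o(1)$. By (A2), $U_i=\mathcal O(1)$. Thus $W_{i+1}-W_i=o(1)$ and
$$W_i=W_k+\sum_{j=k+1}^i(s_j-s_{j-1})U_j+o(1). \tag{11}$$

Let $\bar w$ be the parabola (4) of the chosen triple. The smaller root of $\bar w_1$ is nonpositive. Hence, for $s>0$, $\bar w_1(s)$ has the sign of $\tau-s$ and
$$|\bar w_1(s)|\ge s|\tau-s|/2. \tag{12}$$
The affine function $\bar w_2(s)/s$ is at least $2\delta$ at $0$ and at $\tau$, and its slope is at least $-\frac12$. Hence
$$\bar w_2(s)\ge\delta s\qquad\text{for }0\le s\le\tau+2\delta. \tag{13}$$

**Following the parabola.** Let $k'$ be the first index with $s_{k'}\ge\sigma$. Let $l\ge k'$ be the first index at which either $s_l\ge\tau+\delta$ or some entry of $w_l$ is at most $Ct_l$. Then $s_l\le\min\{\tau+2\delta,4\}$ for large $V$.

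We use (A2) up to $k'$ and (A3) afterwards. This gives $U_i-\bar w'(s_i)=\mathcal O(\sigma)$ for $k\le i\le l$. Insert this into (11), and note that $\epsilon\le\sigma s_i$ for $i\ge k'$. We obtain
$$\|W_i-\bar w(s_i)\|\le C_1\sigma s_i\qquad(k'\le i\le l), \tag{14}$$
where $C_1\ge1$ depends only on $\kappa$ and $M$. Require $C_1\sigma\le\delta/8$.

By (13) and (14), $W_{i,2}\ge\delta\sigma/2$ on this range, so the second entry does not cause the stop. By (12) and (14), $W_{k',1}\ge\delta\sigma/8$, so $l>k'$. If $s_l\ge\tau+\delta$, then $s_{l-1}\ge\tau+\delta/2$. The same two bounds would give $W_{l-1,1}<0$, contradicting the choice of $l$.

The stop is therefore caused by the first entry, and $|W_{l,1}|=o(1)\le\epsilon$. Now (12) and (14) give $|s_l-\tau|=\mathcal O(\sigma)$. Consequently,
$$(W_{l,2},\,U_{l,2},\,-U_{l,1})=P(X,\alpha,\beta)+\mathcal O(\sigma),$$
which lies in $\mathcal N$ for small $\sigma$.

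Let $E'$ be the energy of this triple, and put $\lambda'=\lambda\sqrt{E'}\ge\rho\lambda$. The triple rescales to a point of $\mathcal S$, the omitted coordinate has size at most $\epsilon$, and $V+t_l\le(K+4)\lambda\le K\lambda'$. So $l$ is a crossing at scale $\lambda'$. By induction, the intervals between successive crossings cover all indices.

**The lower bound.** For $k'\le i\le l$ we have $\|w_i\|\ge\delta\sigma\lambda^2/2$ and $\lambda\ge(V+t_i)/(K+4)$, which gives the claim.

Let $k\le i<k'$. If $k>0$, the triple at the crossing is a rescaled point of $\mathcal N$, so $X$ is bounded below by a positive constant. Since $W_{i,1}=X+\mathcal O(\sigma)$, the claim follows for small $\sigma$. If $k=0$, then $t_i\le\sigma V+t_0$, and (A1), (A2) and (1) give
$$\|w_i/t_i-q_0\|\le Mt_i+C\sqrt{t_i}\le(M\sigma+o(1))V.$$
As $\|q_0\|=\sqrt2V$, we obtain $\|w_i\|\ge t_iV\ge t_i(V+t_i)/2$. □

### A.2 Proof of Theorem 5.1

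Put $\xi=u_1-u_2+R$ and $\zeta=v_1-v_2+R$. Up to an additive constant,
$$\varphi=\left[\log(1+e^\xi)-\tfrac12\xi\right]+\left[\log(1+e^\zeta)-\tfrac34\zeta\right].$$
In particular, $\varphi-\min\varphi\ge\zeta/4-\log2$. The row partial derivatives are $\pm\frac12\tanh(\xi/2)$. When $\zeta\ge0$, the column partial derivatives have absolute value at most $\frac14$.

We consider indices with $t_k\le\sigma R^{4/3}$, for a small constant $\sigma\in(0,1)$. Implied constants depend only on $h,\theta_0,\Lambda$. Let $w_k=t_k\xi(y_k)$, $q_k=\xi(z_k)$ and $E_k=q_k^2/h+|w_k|$. We prove by induction that
$$\frac{R^2}{2h}\le E_k\le\frac{2R^2}h,\qquad\zeta(y_k)\ge\frac R2. \tag{15}$$
This holds at $k=0$ for large $R$. Assume that it holds up to $k$. For $j\le k$ we have $q_j=\mathcal O(R)$, and (2) gives
$$|q_{j+1}-q_j|\le a_j/2,\qquad w_{j+1}-w_j=a_{j+1}q_{j+1}+\mathcal O(t_j)=a_jq_j+\mathcal O(t_j+R). \tag{16}$$
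Hence $|w_{j+1}-w_j|\le Ka_jR$ for a constant $K\ge1$. Call $j$ *close* if $|w_j|\le Ka_jR$.

**Close indices are rare.** At a close index, $|w_j|=o(R^2)$, so (15) gives $|q_j|\ge R/2$. For $j<i\le k$ with $t_i-t_j\le R/4$, the velocity keeps its sign and has absolute value at least $3R/8$. By (16) and the bound $t_i-t_j\ge(i-j)a_i/2$,
$$|w_i|\ge\tfrac R4(t_i-t_j)-Ka_jR\ge a_iR\left(\tfrac{i-j}8-K\right).$$
Such an $i$ is not close if $i-j>16K$. Every time interval of length $R/4$ therefore contains $\mathcal O(1)$ close indices. Since $a_j\le\sqrt\sigma R^{2/3}$,
$$\sum_{j\le k,\ j\text{ close}}a_j=\mathcal O(\sigma^{3/2}R)+o(R). \tag{17}$$

**The energy changes little.** If $j$ is not close, then $w_j$ and $w_{j+1}$ have the same sign, and $|\xi(y_j)|\ge R^{1/3}$. The greedy rule selects a row, so
$$q_{j+1}-q_j=-\tfrac{ha_j}2\left(\operatorname{sgn}w_j+\mathcal O(e^{-R^{1/3}})\right).$$
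The terms $a_jq_j\operatorname{sgn}w_j$ cancel in $E_{j+1}-E_j$, which leaves $\mathcal O(t_j+R)$. At a close index the change is $\mathcal O(a_jR)$. By (1) and (17),
$$|E_{k+1}-E_0|=\mathcal O(\sigma^{3/2}R^2)+o(R^2).$$
For small $\sigma$ and large $R$, this proves the first part of (15) at $k+1$.

**The columns barely move.** The value $\zeta(z_j)$ changes only at close indices. By (17), it stays above $3R/4$ through index $k+1$. Moreover, $\zeta(y_{j+1})$ is a convex combination of $\zeta(y_j)+\mathcal O(1)$ and $\zeta(z_{j+1})$. Thus $\zeta(y_{k+1})\ge3R/4-\mathcal O(k+1)\ge R/2$, which completes the induction.

It follows that $\zeta(x_k)\ge R/2-\mathcal O(1)$, so the gap is at least $R/10$ for large $R$. Since $t_k\le(a_0+k)^2$, this covers all $k\le\frac12\sqrt\sigma R^{2/3}$. □

## References

[1] B. K. Abid and R. M. Gower. Greedy stochastic algorithms for entropy-regularized optimal transport problems. In *AISTATS*, 2018.

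[2] J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *NIPS*, 2017.

[3] M. V. Berry and P. Shukla. Hamiltonian curl forces. *Proceedings of the Royal Society A*, 471, 2015.

[4] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan. On biased compression for distributed learning. *Journal of Machine Learning Research*, 24, 2023.

[5] L. Chen and Z. Xu. Accelerating Sinkhorn for entropy-regularized optimal transport. *ArXiv Preprint: 2605.30267*, 2026.

[6] M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In *NIPS*, 2013.

[7] P. Dvurechensky, A. Gasnikov, and A. Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. In *ICML*, 2018.

[8] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *ArXiv Preprint: 2307.11291*, 2023.

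[9] S. Guminov, P. Dvurechensky, N. Tupitsa, and A. Gasnikov. On a combination of alternating minimization and Nesterov's momentum. In *ICML*, 2021. ArXiv: 1906.03622.

[10] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*, 2019.

[11] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

[12] T. Lin, N. Ho, and M. I. Jordan. On the acceleration of the Sinkhorn and Greenkhorn algorithms for optimal transport. *ArXiv Preprint: 1906.01437*, version dated June 21, 2019.

[13] T. Lin, N. Ho, and M. I. Jordan. On the efficiency of entropic regularized algorithms for optimal transport. *Journal of Machine Learning Research*, 23(137):1–42, 2022.

[14] F. Locatello, A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. U. Stich, and M. Jaggi. On matching pursuit and coordinate descent. In *ICML*, 2018.

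[15] H. Lu, R. Freund, and V. Mirrokni. Accelerating greedy coordinate descent methods. In *ICML*, 2018.

[16] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

[17] I. Podlipnova, M. Mashtaler, A. Agafonov, Y. Dorn, and A. Gasnikov. Smooth or separable? Sparse block acceleration for entropy-regularized linear programs. *ArXiv Preprint: 2609.32558*, 2026.

[18] C. Song, S. Cui, Y. Jiang, and S.-T. Xia. Accelerated stochastic greedy coordinate descent by soft thresholding projection onto simplex. In *NIPS*, 2017.

[19] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *Journal of Machine Learning Research*, 17, 2016.
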